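# A Note on Discrete Convexity and Randomized Local Optimality

Claude

*Autonomous unpublished manuscript*

Ui gave a discrete convexity condition under which a point that no single coordinate can improve is a global optimum. This note determines how much of that conclusion survives randomization. We consider injective functions satisfying the condition on finite boxes of arbitrary size in $\mathbb Z^n$, $n\ge2$. We ask for the least $c$ such that a random point must be optimal if no coalition of at most $c$ coordinates can improve its expected value. For correlated coordinates the answer is exactly $n-1$. For independent coordinates it is $n-\log_2n+O(\log\log n)$. In particular, uniqueness of equilibrium in the associated potential games extends to mixed and correlated strategies for two players, but not for three.

*Key words:* discrete convexity, local optimality, potential game, mixed equilibrium, correlated equilibrium, coalition

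## 1. Introduction

For a smooth convex function, coordinatewise optimality implies global optimality even if the point is random. This is the content of Neyman's theorem [13]: in a game with convex strategy sets, bounded payoffs, and a smooth concave potential [11], every correlated equilibrium [3] is a mixture of potential maximizers. Ui [14, Proposition 3] obtained a discrete counterpart for pure strategies from his theory of $\mathcal D$-convex functions. If strategies are integers and the potential satisfies a condition on pairs of points at distance two (see also [15]), then every pure Nash equilibrium maximizes the potential.

This note asks how far Ui's result can be improved toward Neyman's. We enlarge the notion of locality by letting several players deviate together, and we find how many are needed to certify that a random point is optimal. For injective potentials satisfying Ui's condition on finite boxes, with $n\ge 2$ players, the worst-case answers are as follows.

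| Strategies | Coalition size needed |
|---|---|
| pure | $1$ (Ui [14]) |
| mixed | $n-\log_2 n+O(\log\log n)$ |
| correlated | $n-1$ |

The correlated lower bound persists for functions that are $\mathcal D$-convex for every locality $\mathcal D$ allowed in [14].

We know of no earlier result on randomized play under Ui's condition. Our two-player result is proved by dominance solvability, which Moulin [12] studied for continuous games. Biggar and Shames [5] established dominance solvability when every $2\times2$ subgame has a dominated strategy; Ui's condition guarantees this only for subgames on consecutive strategies. On $\{0,1\}^n$, our functions are the completely unimodal functions of Hammer et al. [9]. We borrow ideas from the related theory of lopsided sets [4, 6, 10] and indicate where they enter.

## 2. Results

Let $N=\{1,\dots,n\}$, and let $\chi_i$ be the $i$th unit vector. A *box* is a product $X=\prod_{i\in N}X_i$ of nonempty finite integer intervals. Its *corners* are the points all of whose coordinates are endpoints. For $T\subseteq N$, we write $X_T$ and $x_T$ for projections. The smallest box containing $x$ and $y$ is $\mathcal R(x,y)$. Two points are *neighbors* if their $\ell_1$-distance is one, and local minima and maxima refer to neighbors.

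We call $f:X\to\mathbb R$ *admissible* if it is injective and any $x,y\in X$ with $\|x-y\|_1=2$ have a common neighbor $z$ such that
$$f(z)<\max\{f(x),f(y)\}.\tag{1}$$
For injective $f$, this is condition (6) of [14]. Restrictions of admissible functions to subboxes are admissible.

When neighbors have distinct values, (1) says that $x$ and $y$ are not both local minima in $\mathcal R(x,y)$. It therefore depends only on how neighbors compare. We call two functions *equivalent* if they order every pair of neighbors strictly and in the same way.

A probability distribution $\mu$ on $X$ is *$c$-stable* if
$$\mathrm E_\mu f(\delta(x_T),x_{N\setminus T})\ge \mathrm E_\mu f(x)$$
for all $T\subseteq N$ with $|T|\le c$ and all maps $\delta:X_T\to X_T$. In a game with potential $-f$, the $1$-stable distributions are the correlated equilibria, and the $1$-stable product distributions are the mixed Nash equilibria. For larger $c$, this is resilience to coalitions (cf. [1]) in the game with common payoff $-f$.

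Let $c_{\rm cor}(n)$ be the least $c\ge1$ such that, for every admissible function on every box in $\mathbb Z^N$, the only $c$-stable distribution is the point mass at the minimizer. Define $c_{\rm mix}(n)$ in the same way using product distributions only. Clearly $c_{\rm mix}(n)\le c_{\rm cor}(n)\le n$. Our main result is as follows.

**PROPOSITION 1.** *Let $n\ge2$.*

(i) *$c_{\rm cor}(n)=n-1$.*

(ii) *$c_{\rm mix}(n)=1$ if and only if $n=2$.*

(iii) *Let $k$ be an integer with $1\le k<n$. If $k(2^k+1)\le n$, then $c_{\rm mix}(n)\le n-k$. If $2^k\ge3k^3n\ln n$, then $c_{\rm mix}(n)>n-k$. Consequently,*
$$c_{\rm mix}(n)=n-\log_2n+O(\log\log n).$$

The last formula follows, for large $n$, by taking $k=\lfloor\log_2n-\log_2\log_2n-1\rfloor$ in the first bound and $k=\lceil\log_2n+4\log_2\log_2n+2\rceil$ in the second. We prove the upper bounds in this section and the lower bounds in Section 3.

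The first lemma is a form of [14, Propositions 1 and 2].

**LEMMA 2.** *Let $f$ be admissible. Any $x,y\in X$ are joined by a path of neighbors in $\mathcal R(x,y)$ on which $f\le\max\{f(x),f(y)\}$. In particular, $f$ has only one local minimum on each subbox.*

*Proof.* Among the shortest paths from $x$ to $y$, take one minimizing the sum of $f$. If its highest point were interior, (1) would let us replace that point by a lower one. This proves the first claim. If $f(y)<f(x)$, the second point of the path is lower than $x$, which proves the second. ∎

A *side* of a box in $\mathbb Z^2$ is obtained by fixing one coordinate at an endpoint.

**LEMMA 3.** *Let $f$ be admissible on a box $B\subseteq\mathbb Z^2$, with minimizer $x^*$, and suppose $B\ne\{x^*\}$. Then there is a side not containing $x^*$ at every point of which the inward unit step decreases $f$.*

*Proof.* Suppose not. On each side not containing $x^*$, choose a point at which the inward step increases $f$. Let $z$ be the highest chosen point, and let $L$ be the line of $B$ through $z$ perpendicular to its side. By Lemma 2, $z$ minimizes $f$ on $L$, so $x^*\notin L$.

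Consider the side parallel to $L$ that is separated from $x^*$ by $L$; it may be $L$ itself. Let $z'$ be its chosen point. Moving repeatedly to a lower neighbor leads from $z'$ to $x^*$, and this path meets $L$ at some $u$. Then
$$f(z)\le f(u)\le f(z')\le f(z),$$
so $z=z'$. Thus $z$ is a corner at which both inward steps increase $f$. It is a local minimum other than $x^*$, contrary to Lemma 2. ∎

**PROPOSITION 4.** *If $n\ge2$, then $c_{\rm cor}(n)\le n-1$.*

*Proof.* First let $n=2$ and let $\mu$ be $1$-stable. Let $B$ be the smallest box containing the minimizer $x^*$ and the support of $\mu$. If $B\neq\{x^*\}$, the side given by Lemma 3 meets the support. One player then gains by stepping inward on that side, a contradiction.

Now let $n$ be arbitrary, let $\mu$ be $(n-1)$-stable, and let $x$ be in its support. Fix $i\ne j$, and condition $\mu$ on agreement with $x$ outside $\{i,j\}$. Both $N\setminus\{i\}$ and $N\setminus\{j\}$ observe this event, so the conditional distribution is $1$-stable on the two-dimensional slice. Hence $x$ minimizes $f$ on every such slice. It is a local minimum, and Lemma 2 applies. ∎

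Injectivity cannot simply be dropped. On $\{0,1,2,3\}^2$, the distance from $x(1)-x(2)$ to $\{0,1\}$ satisfies condition (6) of [14]. The uniform distribution on its zeros remains $1$-stable when a small mass is moved to the nonoptimal point $(1,2)$.

For product distributions, a topological argument gives a better bound. A *unit cube* is a box whose intervals have one or two elements. For $S\subseteq X$, let $\overline S$ be the union of the convex hulls of the unit cubes contained in $S$. On $\{0,1\}^N$, the next lemma belongs to the theory of lopsided sets [4, 10], [6, Section 4]. We give a proof for boxes.

**LEMMA 5.** *Let $f$ be admissible on $X$, let $I\subseteq N$, and let $t\in\mathbb R$. For a unit cube $\tau\subseteq X_{N\setminus I}$, put $f^\tau(x_I)=\max_{y\in\tau}f(x_I,y)$.*

(a) *$f^\tau$ is admissible.*

(b) *If $\min_{x_I}f(x_I,y)\le t$ for every corner $y$ of $X_{N\setminus I}$, then $\min f^\tau\le t$.*

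(c) *If $S=\{x:f(x)\le t\}$ is nonempty, then $\overline S$ is contractible.*

*Proof.* For (a) and (b), we eliminate one coordinate $j\notin I$ at a time. Let $f'$ be the maximum of $f$ over $x(j)\in\tau_j$. It suffices to show that $f'$ is admissible and inherits the hypothesis of (b).

Injectivity is clear, and so is (1) if $|\tau_j|=1$. Let $|\tau_j|=2$, take $x,y$ at distance two, and put $t'=\max\{f'(x),f'(y)\}$. In each of the two layers, some common neighbor of $x$ and $y$ has value below $t'$. If the same neighbor works in both layers, (1) holds for $f'$. Otherwise $\mathcal R(x,y)\times\tau_j$ is a three-dimensional cube, and its points with $f\le t'$ form the hexagon obtained by deleting two antipodal vertices. The two hexagon neighbors of the highest point of this hexagon violate (1). This proves (a).

For (b), fix the coordinates outside $I\cup\{j\}$ at endpoints. The resulting slice has points with $f\le t$ at both ends of $X_j$. By Lemma 2, they are joined within the slice by a path on which $f\le t$. For some $x_I$, this path contains all of $\{x_I\}\times\tau_j$. Thus $f'$ inherits the hypothesis.

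For (c), we first show by induction on the dimension that a local maximum $x$ on a unit cube is the maximum on that cube. Fix a direction $j$ of the cube. For any other direction $i$, apply (1) to the neighbors of $x$ in directions $i$ and $j$. It shows that the fourth vertex of their square is lower than $x$. Hence $x$ projects to a local maximum, with value $f(x)$, of the function obtained by maximizing along $j$. By (a), the induction hypothesis applies.

Now insert the points of $S$ in increasing order of $f$. Each new point $x$ after the first has a lower neighbor by Lemma 2. By (1), it has no two lower neighbors in opposite directions. Let $C$ be the unit cube spanned by $x$ and its lower neighbors. Then $x$ is the maximum on $C$, and $C$ contains every unit cube whose maximum is $x$. Inserting $x$ therefore attaches $\operatorname{conv}C$ along the union of its facets not containing $x$. This union is a deformation retract of $\operatorname{conv}C$, so the homotopy type remains that of a point. ∎

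We use the following case of the Eilenberg–Montgomery theorem [7]. A correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty contractible compact polyhedra.

**PROPOSITION 6.** *If $k\ge1$ and $k(2^k+1)\le n$, then $c_{\rm mix}(n)\le n-k$.*

*Proof.* Let $\mu$ be an $(n-k)$-stable product distribution, and put $t=\mathrm E_\mu f$. By Lemma 2, it suffices to show that $\mu$ is a point mass. Suppose it is not. Replace $X$ by the smallest box containing the support, so that every corner has positive probability.

For $|J|=k$ and $y\in X_{N\setminus J}$, stability gives
$$\mathrm E_\mu f(x_J,y)\ge t.\tag{2}$$
The left side has $\mu$-average $t$, so equality holds at every corner $y$. Thus the hypothesis of Lemma 5(b) holds for every set of $k$ coordinates.

Fix $J$ with $|J|=k$ containing a player who randomizes, and put $Y=X_{N\setminus J}$. To each corner $v$ of $X_J$, assign a set $I_v\subseteq N\setminus J$ of size $k$. Since $n-k\ge k2^k$, these sets can be chosen pairwise disjoint. Put $S_v=\{y\in Y:f(v,y)\le t\}$. For $w\in\operatorname{conv}Y$, let
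$$\Phi_v(w)=\{w'\in\mathbb R^{I_v}:(w',w_{N\setminus(J\cup I_v)})\in\overline{S_v}\}.$$
If $\tau$ is the smallest unit cube whose convex hull contains $w_{N\setminus(J\cup I_v)}$, then $\Phi_v(w)=\overline{\{f(v,\cdot)^\tau\le t\}}$. By Lemma 5, this set is nonempty and contractible.

Take the product of the $\Phi_v$ with the identity on the unused coordinates. This correspondence has a closed graph, so it has a fixed point $w$, which lies in every $\overline{S_v}$. Let $y$ be a vertex of the smallest unit cube whose convex hull contains $w$. Then $y\in S_v$ for every $v$.

Hence $f(\cdot,y)\le t$ at all corners of $X_J$. Applying Lemma 2 along coordinate lines extends this inequality to all of $X_J$. Since $f$ is injective and some player in $J$ randomizes, $\mathrm E_\mu f(x_J,y)<t$. This contradicts (2). ∎

## 3. Examples

### 3.1. A mixed equilibrium with three players

Define $f$ on $\{0,1\}^2\times\{0,1,2\}$ by the following table.

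| $(x(1),x(2))$ | $x(3)=0$ | $x(3)=1$ | $x(3)=2$ |
|---|---:|---:|---:|
| $(0,0)$ | $0$ | $-1$ | $16$ |
| $(1,0)$ | $5$ | $-2$ | $-3$ |
| $(0,1)$ | $7$ | $82$ | $83$ |
| $(1,1)$ | $6$ | $4$ | $-142$ |

The values are distinct, and no row has its maximum in the middle. Moreover:

- $f$ decreases in $x(1)$ unless $x(2)=x(3)=0$;
- $f$ increases in $x(2)$ if $x(1)=0$ or $x(3)=0$;
- $f$ decreases in $x(3)$ if $x(1)=1$, and also from $(0,0,0)$ to $(0,0,1)$.

Each of the eleven unit squares therefore has two parallel edges ordered in the same way, so $f$ is admissible.

Let the players use the probabilities $(\frac12,\frac12)$, $(\frac9{10},\frac1{10})$, and $(\frac9{10},0,\frac1{10})$. Against the other two players, each strategy in use gives $f$ the expected value $2.9$, and the unused strategy gives $2.95$. This is a nonoptimal mixed equilibrium. Adding players with one strategy each shows that $c_{\rm mix}(n)>1$ for $n\ge3$. With Proposition 4, this proves Proposition 1(ii).

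### 3.2. Correlated strategies and coalitions of size $n-2$

A locality in [14] is a symmetric set $\mathcal D\subseteq\{-1,0,1\}^N\setminus\{\mathbf 0\}$ containing every $\chi_i$. A function $f:\mathbb Z^N\to\mathbb R\cup\{+\infty\}$ is *$\mathcal D$-convex* if, for all $x\ne y$,
$$f(x)+f(y)\ge\min_{(x+\mathcal D)\cap\mathcal R(x,y)}f+\min_{(y+\mathcal D)\cap\mathcal R(x,y)}f.\tag{3}$$
The following example completes the proof of Proposition 1(i). Its low values lie in a corrugated slab, and every deviation pushes some probability out of the slab.

**PROPOSITION 7.** *For $n\ge3$, there are $K=O(n^4\log n)$, an admissible $f$ on $X=\{-K,\dots,K\}^N$, and a distribution $\mu$ whose support avoids the minimizer, with the following properties.*

(a) *Every deviation by at most $n-2$ players that moves some point of the support strictly increases the expected value of $f$.*

(b) *Extended by $+\infty$ outside $X$, the function $f$ is $\mathcal D$-convex for every locality $\mathcal D$.*

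*Proof.* Put $r=2n+1$ and $W=r(n+1)$, and take a prime $P$ with $4W\le P\le8W$. Let $\rho(a)$ be the distance from $a$ to $P\mathbb Z$. Define
$$s(x)=\sum_ix(i),\qquad \ell(x)=\sum_i i\,x(i),\qquad h(x)=(n+1)s(x)+\rho(\ell(x)).$$
Then $h$ is integer-valued and $1\le h(x+\chi_i)-h(x)\le r$.

*Step 1: an auxiliary function.* Let $g(x)=3^{-h(x)}+\sum_i3^{-ri}x(i)$. We have $g(x+\chi_i)-g(x)=3^{-ri}-\theta\,3^{-h(x)}$ for some $\theta\in[\frac23,1)$. This difference is never zero, and
$$g(x+\chi_i)<g(x)\iff h(x)<ri.\tag{4}$$

Along a coordinate line, $h$ increases, so $g$ never decreases after it has increased. Suppose two opposite vertices of the square $\mathcal R(x,x+\chi_i+\chi_j)$ are local minima in it. Then both pairs of parallel edges are oppositely ordered. By (4), both $ri$ and $rj$ lie in $(h(x),h(x)+r]$, which is impossible. Thus $g$ satisfies (1).

By (4), a step $+\chi_i$ that decreases $g$ raises $h$ to a value below $ri+r\le W$. A step $-\chi_i$ that decreases $g$ lowers $h$ to a value at least $ri>0$. Hence, for neighbors $x$ and $y$,
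$$0\le h(x)\le W\ \text{ and }\ g(y)<g(x)\quad\Longrightarrow\quad 0<h(y)<W.\tag{5}$$

*Step 2: the slab.* For an integer $m$ chosen below, put $K=nmP$ and
$$Z=\Big\{\sum_{i<j}t_{ij}(\chi_i-\chi_j):t_{ij}\in\{0,\dots,mP-1\}\Big\}.$$
Every $x\in Z$ has $s(x)=0$ and $|x(i)|<K$ for all $i$. Let $S$ consist of all $x\in X$ with $0<h(x)<W$, together with each $x\in X$ with $h(x)\in\{0,W\}$ independently with probability $\frac12$. We show that the following holds with positive probability.

> (∗) If $x\in Z$, $|T|=n-2$, and $d\ne\mathbf 0$ vanishes outside $T$ with $x+d\in X$, then some $x'\in Z\cap S$ satisfies $x'_T=x_T$ and $x'+d\notin S$.

Fix $x,T,d$, and let $N\setminus T=\{i,j\}$ with $i<j$. Varying $t_{ij}$ gives $mP$ points of $Z$ that agree with $x$ on $T$. Since $P>n$ is prime, $\ell$ takes each residue modulo $P$ exactly $m$ times on them. If $\ell(x')\equiv a$ with $a\in\{0,W,-W\}$, then
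$$h(x')\in\{0,W\},\qquad h(x'+d)=(n+1)s(d)+\rho(a+\ell(d)).$$

For every integer $\Delta$, one of the two numbers $|\rho(\Delta\pm W)-\rho(\Delta)|$ equals $W$. Indeed, we may assume $0\le\Delta\le P/2$, and then take the minus sign if $\Delta\ge W$ and the plus sign otherwise. So for at least one of the three residues $a$, the value $h(x'+d)$ lies outside $(0,W)$.

The $m$ points with this residue and their translates are $2m$ distinct points. Each pair satisfies $x'\in S$ and $x'+d\notin S$ with probability at least $\frac14$, independently of the other pairs. Hence (∗) fails with probability at most $n^2(2K+1)^{2n}(3/4)^m$. Since $P=O(n^2)$, this is less than one for some $m=O(n\log n)$. Fix such an $m$ and a set $S$ satisfying (∗).

*Step 3: the function and the distribution.* List the points of $S$ and then those of $X\setminus S$, each in nondecreasing order of $g$. Give the $q$th point the value $f=M^q$, where $M=|X|+1$. By (5), no step decreasing $g$ within $X$ leaves $S$. So $f$ is equivalent to $g$ and is admissible.

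Let $\mu$ be uniform on $Z\cap S$, which is nonempty by (∗). Let $|T|=n-2$, and consider the support points with a given value of $x_T$. Their values sum to less than $M^{|S|+1}$. By (∗), any change of $x_T$ sends one of them to a point of value at least $M^{|S|+1}$. Since $f>0$, and since a deviation by a subset of $T$ is also a deviation by $T$, (a) follows.

For neighbors $x,y\in X$, (3) is trivial. For more distant $x,y\in X$, the second and the penultimate points of the path in Lemma 2 have values at most $\max\{f(x),f(y)\}/M$. This gives (3), and hence (b).

Finally, let $x^*$ be the minimizer. If $|x^*(i)|<K$, then (4) gives $h(x^*)-r<ri\le h(x^*)$. This holds for at most one $i$, so $x^*\notin Z$. ∎

### 3.3. Mixed strategies and coalitions of size about $n-\log_2n$

We first turn convex functions into admissible ones. The idea goes back to Lawrence's work on the orthants met by a convex set [10]; see also Gärtner and Schurr [8].

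Divide $[-1,1]$ into $K$ equal closed intervals. For $x\in X=\{1,\dots,K\}^N$, let $Q(x)$ be the corresponding cell of $[-1,1]^N$. For a convex function $\Gamma:\mathbb R^N\to\mathbb R$, put $\Gamma_K(x)=\min_{Q(x)}\Gamma$.

**LEMMA 8.** *There is an admissible $g:X\to(0,1)$ such that $g(x)<g(y)$ whenever $\Gamma_K(x)<\Gamma_K(y)$.*

*Proof.* By mollification, choose a smooth convex $G$ so close to $\Gamma$ on $[-1,1]^N$ that $G_K$ preserves all strict inequalities of $\Gamma_K$.

Suppose $G_K(x)=G_K(x+\chi_i)$. By convexity, $G$ attains its minimum over $Q(x)\cup Q(x+\chi_i)$ at a point $w$ of the common facet. Let $I$ be the set of $j$ for which $w(j)$ is not an endpoint of one of the intervals. Then $i\notin I$, and $\partial_jG(w)=0$ for all $j\in I\cup\{i\}$.

Consequently, such a tie for $G+\langle a,\cdot\rangle$ forces $a_{I\cup\{i\}}$ into one of finitely many smooth images of $\mathbb R^{|I|}$ in $\mathbb R^{|I|+1}$. These images have measure zero. After adding a small linear function, we may thus assume that $G_K$ has no ties between neighbors.

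Let $\|x-y\|_1=2$, and let $w$ and $w'$ minimize $G$ on $Q(x)$ and $Q(y)$. If $G(w)=G(w')$, the segment $[w,w']$ meets the cell of a common neighbor $z$. Then $G_K(z)\le G_K(x)$, and the inequality is strict because there are no ties.

If $G(w)>G(w')$, convexity gives an $i$ with $\partial_iG(w)(w'(i)-w(i))<0$. Moving $w(i)$ slightly toward $w'(i)$ decreases $G$. The point therefore leaves $Q(x)$ and enters the cell of a common neighbor. Thus $G_K$ satisfies (1). A small perturbation makes it injective, and an affine rescaling gives $g$. ∎

The next example completes the proof of Proposition 1(iii). Its low values lie near a hypersurface that passes through half of the corners. The difficulty is to ensure that no coalition can reach the hypersurface more often by moving inward.

**PROPOSITION 9.** *Let $1\le k<n$ and $2^k\ge3k^3n\ln n$. For all sufficiently large $K$, there is an admissible $f$ on $X=\{1,\dots,K\}^N$ for which the uniform distribution on the corners is $(n-k)$-stable.*

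*Proof.* The hypothesis implies $k\ge4$, $n\ge5$, and $2^{k-1}>n$. Let $V=\{-1,1\}^N$. A vertex $v\in V$ is *even* or *odd* according to its number of negative entries, and $v^i$ denotes $v$ with its $i$th sign reversed.

*Step 1: weights.* For odd $v$, choose $b(v)$ independently and uniformly in $(0,1)$. For even $u$, let $\iota(u)$ be the index $i$ maximizing $b(u^i)$, and put
$$b(u)=b(u^{\iota(u)})-2\in(-2,-1).$$
We claim that the following conditions hold together with positive probability.

> (B1) The numbers $b(v)$, $v$ odd, are linearly independent over $\mathbb Q$.
>
> (B2) For each $k$-dimensional face $F$ of $V$ and each $i\in N$, some even $u\in F$ has $\iota(u)=i$.

Condition (B1) holds almost surely. In a face $F$, greedy selection gives at least $2^{k-1}/(1+\binom k2)\ge2^k/k^2$ even vertices at pairwise Hamming distance at least four. Their indices $\iota(u)$ are independent and uniform. So (B2) fails for a given pair $(F,i)$ with probability at most $\exp(-2^k/(k^2n))\le n^{-3k}$.

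This event is independent of the family of events whose faces are at distance more than two from $F$. At most $2^k\cdot n^2\cdot n^k\cdot n\le n^{2k+3}$ events remain, including itself. By the Lovász local lemma [2, Chapter 5], events of probability at most $p$, each independent of all but $D$ of the others, can be simultaneously avoided with positive probability if $ep(D+1)\le1$. Here $en^{3-k}\le1$, so we may fix $b$ satisfying (B1) and (B2).

*Step 2: the hypersurface.* Let
$$\Gamma(w)=\max_{v\in V}\,\{\langle v,w\rangle+b(v)\},$$
and call the maximizing vertices the *winners* at $w$. Let $A$ be the closed set of points of $[-1,1]^N$ with at least two winners. Put $S=\{x\in X:Q(x)\cap A\ne\emptyset\}$.

At an odd vertex $u$, the only winner is $u$. At an even vertex $u$ with $i=\iota(u)$, the winners are exactly $u$ and $u^i$. Near this even vertex, within $[-1,1]^N$, we therefore have
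$$\Gamma(w)=\langle u^i,w\rangle+b(u^i),\qquad w\in A\iff w(i)=u(i).\tag{6}$$
Write $\hat u$ for the corner of $X$ whose cell contains $u$, and use the same notation for subsets of the coordinates. For large $K$, we have $\hat u\in S$ if and only if $u$ is even.

*Step 3: inward deviations.* We prove the following for large $K$.

> (∗∗) If $|J|=k$, $T=N\setminus J$, and $y\in X_T$ is not a corner, then $(\hat\sigma,y)\in S$ for fewer than $2^{k-1}$ vectors $\sigma\in\{-1,1\}^J$.

Suppose this fails for infinitely many $K$. Passing to a subsequence, we may fix $J$, a set $\Sigma$ of $2^{k-1}$ such vectors $\sigma$, and an index $i_0\in T$ with $1<y(i_0)<K$. We may also assume that the cells of $y$ converge to a point $z\in[-1,1]^T$. Since $A$ is closed, $(\sigma,z)\in A$ for all $\sigma\in\Sigma$. Let $i\in T$ minimize $|z(i)|$.

Suppose first that $|z(i)|<\frac12$. At $(\sigma,z)$, an even $v$ loses to $v^i$, because $b(v^i)-b(v)>1>2|z(i)|$. An odd $v$ with $v(j)\ne\sigma(j)$ for some $j\in J$ loses to $(v^i)^j$, whose inner product is larger by more than one. So all winners are odd and agree with $\sigma$ on $J$. Choose two winners $v_\sigma\ne v'_\sigma$ for each $\sigma\in\Sigma$. Then
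$$\langle(v_\sigma-v'_\sigma)_T,z\rangle=b(v'_\sigma)-b(v_\sigma).$$
Since $|\Sigma|>n$, the integer vectors on the left are linearly dependent over $\mathbb Q$. The $2|\Sigma|$ chosen vertices are distinct, so this contradicts (B1).

Hence $|z(i)|\ge\frac12$. Put $u_\sigma=(\sigma,\operatorname{sign}z)$. Each sign reversal in $u_\sigma$ lowers its inner product with $(\sigma,z)$ by at least $2|z(i)|\ge1$. If $u_\sigma$ is odd, it is therefore the only winner. It follows that $\Sigma$ is exactly the set of $\sigma$ for which $u_\sigma$ is even.

If $|z(i)|<1$, use (B2) to choose $\sigma\in\Sigma$ such that $u=u_\sigma$ has $\iota(u)=i$. Relative to $\langle u,(\sigma,z)\rangle$, the vertex $u^i$ scores $b(u^i)-2|z(i)|$. Every other vertex scores less:

- $u$ scores $b(u^i)-2$;
- $u^j$ with $j\neq i$ scores at most $b(u^j)-2|z(i)|$;
- a vertex at distance at least two from $u$ scores less than $1-4|z(i)|\le-2|z(i)|$.

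This contradicts $(\sigma,z)\in A$.

If $|z(i)|=1$, then $z\in\{-1,1\}^T$. Choose $\sigma\in\Sigma$ with $\iota(u_\sigma)=i_0$. The cells $Q(\hat\sigma,y)$ converge to $u_\sigma$ and miss the hyperplane $w(i_0)=u_\sigma(i_0)$. By (6), they eventually miss $A$. This last contradiction proves (∗∗).

*Step 4: comparisons between neighbors.* Take $g$ from Lemma 8. We show that $g(x)<g(y)$ whenever $x\in S$ and $y\notin S$ are neighbors, say in direction $i$.

The cell $Q(y)$ has a single winner $v$ throughout. Moving in the direction $v(i)\chi_i$ keeps $v$ the only winner, so $x=y-v(i)\chi_i$. The minimum of $\Gamma$ on $Q(y)$ is attained on the facet shared with $Q(x)$, and $v$ is the only winner near that point. Moving slightly into $Q(x)$ decreases $\Gamma$. Hence $\Gamma_K(x)<\Gamma_K(y)$, as required.

For large $K$, an odd corner $\hat u$ is higher under $g$ than all its neighbors, because $\Gamma=\langle u,\cdot\rangle+b(u)$ near $u$. By (6), an even corner $\hat u$ is higher than all its neighbors except the one in direction $\iota(u)$, which lies outside $S$.

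*Step 5: the function.* Put $\varepsilon=2^{-k-1}$. Let $\kappa(x)=0$ for $x\in S$ and $\kappa(x)=1$ otherwise. Define
$$f(x)=\kappa(x)+\varepsilon g(x)\quad\text{if $x$ is not a corner},$$
$$f(\hat u)=\kappa(\hat u)+\varepsilon+\eta\Big(\prod_j u(j)\Big)\sum_i2^{-i}u(i)\quad\text{for }u\in V.$$
For small $\eta>0$, the function $f$ is injective, and by Step 4 it is equivalent to $g$. Hence it is admissible.

Let $|T|=n-k$, and let the players outside $T$ choose their endpoints uniformly and independently. The term multiplied by $\eta$ is a linear combination of products of $n-1$ signs, so it averages to zero on every $k$-dimensional face. Thus every corner $y$ of $X_T$ gives $f$ the expected value $\frac12+\varepsilon$. By (∗∗), every other $y\in X_T$ gives at least $\frac12+2^{-k}$, which is larger. Since $x_T$ is independent of the remaining coordinates, no deviation by $T$ or by a subset of $T$ is profitable. ∎

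Both stable distributions can be made almost as bad as the worst point. In Proposition 7, the minimizer has at most one coordinate that is not an endpoint, so $n-2$ players cannot reach it from the support. In Proposition 9, we have $\Gamma(0)<1$, whereas $\Gamma(w)>\|w\|_1-2\min_i|w(i)|\ge1$ if $k$ coordinates of $w$ have absolute value at least $\frac12$. So, for $K\ge4$, the minimizer has fewer than $k$ coordinates at endpoints, and $n-k$ players cannot reach it from a corner.

In either example, lowering the value at the minimizer therefore preserves admissibility and stability, although not necessarily (3). Doing so makes the ratio $(\mathrm E_\mu f-\min f)/(\max f-\min f)$ arbitrarily close to one.
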